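# A Short Proof of the Generalized Chung's Lemma and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Li, Milzarek and Qiu extended Chung's Lemma from polynomial to general step sizes. Their theorem involves a convex rate function and a non-decreasing sequence of multipliers. We observe that only the last multiplier is needed. The full theorem then follows by adding two inequalities, and its conclusion becomes slightly stronger. Truncating the rate from below turns the same argument into a bound for arbitrary schedules. This gives short proofs of their estimates under the $(\theta,\mu)$-Polyak–Łojasiewicz (PL) condition, without a splitting of the iterations or an extension lemma. For cosine step sizes, the constant improves.

## 1 Introduction

The error $a_k$ of a stochastic approximation method often satisfies

$$a_{k+1}\le\Big(1-\frac{c}{(k+\gamma)^{\nu}}\Big)a_k+\frac{d}{(k+\gamma)^{\nu+q}},\qquad \nu\in(0,1],\quad c,d,q,\gamma>0.\tag{1}$$

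Chung (1954) showed that non-negative solutions are $\mathcal O(k^{-q})$, provided that $\nu<1$ or $c>q$. To reach non-polynomial step sizes, Jiang, Li, Milzarek and Qiu (2024), abbreviated JLMQ below, studied

$$a_{k+1}\le\Big(1-\frac1{s(b_k)}\Big)a_k+\frac1{t(b_k)}.\tag{2}$$

Their main theorem bounds $a_k$ by $\lambda_k r(b_k)$ plus a transient term. Here $r=s/t$ is convex, and $\{\lambda_k\}_k$ is a non-decreasing sequence of multipliers. For exponential and cosine step sizes, the hypothesis can fail near the last iteration, and JLMQ handle that phase with a second lemma. This suggests the following question:

> *How much of this structure is needed to prove the theorem and to apply it?*

### 1.1 Contributions

▶ **One Multiplier Suffices.** To bound $a_n$, we replace every multiplier by $\lambda_n$. After the subgradient inequality, the hypothesis and the recursion are two linear inequalities whose weighted sum is a contraction. This proves Theorem 2.1 of JLMQ under the same assumptions, with $\lambda_n$ in place of $\lambda_0$ in the transient term.

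The original proof is already short, and ours ends with the same kind of contraction. What we remove is its central computation, which verifies step by step that the moving barrier $\lambda_k r(b_k)$ is a supersolution of (2). For the theorem alone, the gain is therefore modest. It is considerably larger in the applications.

▶ **Truncation in Place of Splitting.** Raising the rate to a floor makes the hypothesis hold at every index (Lemma 2.4). For a given schedule, one only has to bound the step sizes at which it decays too quickly. Table 1 compares the two approaches.

| Result in JLMQ | Ingredients there | Ingredients here | Our bound |
|---|---|---|---|
| Theorem 2.1 | moving barrier, two successive estimates | fixed multiplier, one addition | at least as strong |
| Lemma 3.8(a), exponential | transition index, extension lemma, two cases | truncation, $1-e^{-x}\le x$ | identical |
| Lemma 3.8(b), cosine | the same, a change of variables, five technical inequalities | truncation, concavity and symmetry of the sine | smaller noise term |

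*Table 1: Comparison of the proofs. Statement numbers refer to the current arXiv version of JLMQ.*

### 1.2 Related Works

▶ **Chung-type Lemmas.** Non-asymptotic bounds for polynomial step sizes appear in Moulines and Bach (2011) and Ahn et al. (2020). Tatarenko et al. (2026, Lemma 9) give a recent short proof of a polynomial version. The proof of JLMQ is the only one we know for their general statement.

▶ **Comparison Arguments and Ratio Conditions.** Comparing a sequence with a supersolution is classical. Hoang and Ramm (2009) and Ramm (2010, Theorem 2) do so for general coefficients, assuming that the sequence starts below its majorant. Conditions on consecutive step sizes that resemble (6) below are also standard; see Kaledin et al. (2020), Li and Wai (2021, Lemma 4) and Dieuleveut et al. (2023). We claim neither idea as new.

▶ **Step Sizes under PL-type Conditions.** Li et al. (2021) analyzed exponential and cosine schedules under the standard PL condition. Fontaine et al. (2021) and Fatkhullin et al. (2022) treated general exponents with polynomial schedules. The rates in Section 3 and the linearization in Lemma 3.1 are those of JLMQ. Our truncation is a shorter way to exploit their observation that the final iterations, where the rate is already small, do no harm.

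## 2 Generalized Chung's Lemma

Throughout, we write

$$h_k:=\frac1{s(b_k)},\qquad r_k:=\frac{s(b_k)}{t(b_k)},\qquad P_n:=\prod_{k=0}^{n-1}(1-h_k).$$

Since $1/t(b_k)=h_kr_k$, recursion (2) reads

$$a_{k+1}\le(1-h_k)a_k+h_kr_k.\tag{3}$$

**Theorem 2.1 (Generalized Chung's Lemma).** *Let $b_0,\dots,b_K$ lie in an interval $I$ on which $s\ge1$, $t>0$, and $r:=s/t$ is convex. Let the real numbers $a_0,\dots,a_K$ satisfy (2). Suppose that $0<\lambda_0\le\dots\le\lambda_K$ and*

$$(b_{k+1}-b_k)\,g_k\,t(b_k)\ge-1+\frac1{\lambda_{k+1}},\qquad 0\le k<K,\tag{4}$$

*where either (a) $g_k$ is a subgradient of $r$ at $b_k$, or (b) $r$ is differentiable on $I$ and $g_k=r'(b_k)$. Then, for $1\le n\le K$,*

$$a_n\;\le\;\lambda_nr_n+(a_0-\lambda_nr_0)P_n\;\le\;\lambda_nr_n+(a_0-\lambda_0r_0)P_n.\tag{5}$$

The outer inequality in (5) is the conclusion of JLMQ.

**Proof.** Fix $n$ and set $\lambda:=\lambda_n$. In both cases, convexity gives $r_{k+1}-r_k\ge(b_{k+1}-b_k)g_k$. For $k<n$ we have $\lambda_{k+1}\le\lambda$, so (4) yields

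$$r_k-r_{k+1}\le\Big(1-\frac1\lambda\Big)h_kr_k.\tag{6}$$

Adding $\lambda$ times (6) to (3) gives

$$a_{k+1}-\lambda r_{k+1}\le(1-h_k)(a_k-\lambda r_k).$$

As $1-h_k\ge0$, it follows that $a_n-\lambda r_n\le(a_0-\lambda r_0)P_n$. The second inequality in (5) holds because $\lambda_n\ge\lambda_0$ and $r_0P_n\ge0$. ∎

This completes the proof of the main theorem. The rest of the paper concerns its use. From (6) onward, the proof of the first inequality did not involve $b_k$, $s$, $t$ or convexity, so it also establishes the following statement.

**Corollary 2.2 (Sequence Form).** *Let $\lambda>0$. If real sequences with $h_k\in[0,1]$ satisfy (3) and (6) for $0\le k<n$, then*

$$a_n\le\lambda r_n+(a_0-\lambda r_0)P_n.$$

Equality holds here whenever it holds throughout (3) and (6).

**Example 2.3 (The Classical Recursion).** Consider (1) with $\gamma^\nu\ge c$ and $c\gamma^{1-\nu}>q$. Then $h_k=c(k+\gamma)^{-\nu}$ and $r_k=\frac dc(k+\gamma)^{-q}$. Since $(1+x)^{-q}\ge1-qx$ for $x\ge0$,

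$$1-\frac{r_{k+1}}{r_k}\le\frac q{k+\gamma}\le\frac{q}{c\gamma^{1-\nu}}\,h_k.$$

Thus (6) holds with $\lambda=c\gamma^{1-\nu}/(c\gamma^{1-\nu}-q)$. Using $P_n\le\exp(-\sum_{k<n}h_k)$, we obtain

$$a_n\le\lambda r_n+\max\{a_0-\lambda r_0,0\}\exp\Big(-c\int_\gamma^{n+\gamma}x^{-\nu}\,\mathrm dx\Big).$$

This contains both cases of Lemma 2.4 of JLMQ.

**Truncating the Rate.** Condition (6) only limits how fast $r_k$ may decrease. If it fails only where $r_k$ is small, we can restore it by preventing the rate from decreasing any further.

**Lemma 2.4 (Truncation).** *Let (3) hold for $0\le k<K$, with $h_k\in[0,1]$ and $r_0,\dots,r_K\ge0$, and let $\lambda\ge1$. Suppose that $B\ge r_K$, and that $B\ge r_k$ for every $k<K$ at which (6) fails. Then*

$$a_K\le\lambda B+a_0P_K.$$

**Proof.** Replace $r_k$ by $\tilde r_k:=\max\{r_k,B\}$. This preserves (3), and (6) now holds for every $k<K$. Indeed, if $r_k\le B$, then $\tilde r_k-\tilde r_{k+1}\le0$. If $r_k>B$, then (6) held before the replacement, while $\tilde r_k=r_k$ and $\tilde r_{k+1}\ge r_{k+1}$. Apply Corollary 2.2, noting that $\tilde r_K=B$ and $\tilde r_0\ge0$. ∎

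## 3 Convergence Rates under the $(\theta,\mu)$-PL Condition

### 3.1 Assumptions and Descent Properties

Let $f$ be differentiable with $f^*:=\inf f>-\infty$. For $\theta\in[\frac12,1]$ and $\mu>0$, the $(\theta,\mu)$-PL condition requires $\|\nabla f\|^2\ge2\mu(f-f^*)^{2\theta}$ everywhere. We write $y_k:=\mathbb E[f(x^k)-f^*]$ and consider two methods.

*Stochastic gradient descent (SGD).* Suppose that $f$ is $L$-smooth and that the stochastic gradients are conditionally unbiased, with variance at most $A(f-f^*)+\sigma^2$. For step sizes $\alpha_k\le1/L$, the quadratic upper bound for $L$-smooth functions gives

$$y_{k+1}\le y_k-\frac{\alpha_k}2\,\mathbb E\|\nabla f(x^k)\|^2+\frac{L\alpha_k^2}2(Ay_k+\sigma^2).$$

*Random reshuffling (RR).* Suppose that $f=\frac1N\sum_if_i$, that each $f_i$ is $L$-smooth, and that $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le A(f-f^*)+\sigma^2$. Epoch $k$ visits the components in a fresh uniformly random order, with step size $\alpha_k/N$. For $\alpha_k\le1/(2L)$, Mishchenko et al. (2020, proof of Theorem 4) show that

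$$y_{k+1}\le y_k-\frac{\alpha_k}4\,\mathbb E\|\nabla f(x^k)\|^2+\frac{L^2\alpha_k^3}{2N}(Ay_k+\sigma^2).$$

By the PL condition and Jensen's inequality, both methods satisfy

$$y_{k+1}\le(1+\ell_1\alpha_k^\tau)y_k-\ell_2\alpha_ky_k^{2\theta}+\ell_3\alpha_k^\tau.\tag{7}$$

The parameters $(\ell_1,\ell_2,\ell_3,\tau)$ are $(\frac{AL}2,\mu,\frac{L\sigma^2}2,2)$ for SGD and $(\frac{AL^2}{2N},\frac\mu2,\frac{L^2\sigma^2}{2N},3)$ for RR.

From here on, $\{y_k\}_k$ is any non-negative sequence satisfying (7) for $0\le k<K$, where $\alpha_k>0$, $\ell_1\ge0$, $\ell_2,\ell_3>0$ and $\tau>1$.

### 3.2 Linearization and a Bound for Arbitrary Schedules

We first bring (7) into the form (3), using the tangent-line argument of JLMQ.

**Lemma 3.1.** *Let $u_k>0$ and $h_k:=\theta\ell_2\alpha_ku_k^{2\theta-1}$. If*

$$\ell_1\alpha_k^\tau\le h_k\le1\qquad\text{and}\qquad\ell_3\alpha_k^{\tau-1}\le\ell_2u_k^{2\theta},\tag{8}$$

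*then $\{y_k\}_k$ satisfies (3) with $r_k=2u_k$.*

**Proof.** The convex function $y\mapsto y^{2\theta}$ lies above its tangent at $u_k$. Hence

$$\ell_2\alpha_ky_k^{2\theta}\ge2h_ky_k-(2-1/\theta)h_ku_k.$$

Insert this into (7), together with $\ell_1\alpha_k^\tau\le h_k$ and $\ell_3\alpha_k^\tau\le h_ku_k/\theta$. ∎

Fix any $\zeta\ge(\ell_3/\ell_2)^{1/(2\theta)}$ and define

$$q:=\frac{\tau-1}{2\theta},\qquad\nu:=1+(2\theta-1)q=\tau-q,\qquad\omega:=\frac q\nu,\qquad\xi:=\theta\ell_2\zeta^{2\theta-1}.$$

The choice $u_k=\zeta\alpha_k^q$ gives $h_k=\xi\alpha_k^\nu$ and $r_k=2\zeta\alpha_k^q$. It satisfies (8) as soon as

$$\ell_1\alpha_k^q\le\xi\qquad\text{and}\qquad\xi\alpha_k^\nu\le1,\qquad0\le k<K.\tag{9}$$

JLMQ write $\varrho=1/\nu$ and take $\zeta=\max\{(2\theta-1)\delta,(\ell_3/\ell_2)^{1/(2\theta)}\}$ with a parameter $\delta>0$. Their step size restriction is (9) with the first $\xi$ replaced by $\theta\ell_2((2\theta-1)\delta)^{2\theta-1}$, where $0^0=1$. This number is at most $\xi$, so their restriction implies ours.

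Given any terminal value $\alpha_K\ge0$, call an index $k<K$ *steep* if

$$\xi\alpha_k^\nu<2\big[1-(\alpha_{k+1}/\alpha_k)^q\big].$$

**Proposition 3.2 (Arbitrary Schedules).** *Assume (9). If $\hat\alpha\ge\alpha_K$, and $\hat\alpha\ge\alpha_k$ for every steep $k$, then*

$$y_K\le4\zeta\hat\alpha^q+y_0\exp\Big(-\xi\sum_{k<K}\alpha_k^\nu\Big).$$

**Proof.** The steep indices are exactly those at which (6) fails for $\lambda=2$. Apply Lemma 2.4 with $B=2\zeta\hat\alpha^q$. ∎

The schedule need not be monotone. In particular, indices at which the step size increases are never steep.

### 3.3 Exponential and Cosine Step Sizes

**Theorem 3.3 (Exponential Step Sizes).** *Let $\alpha_k=\alpha(\beta/K)^{pk/K}$ with $\alpha,p>0$ and $K>\beta>0$, and assume (9). Then*

$$y_K\le4\zeta\max\Big\{\Big[\frac{2pq\log(K/\beta)}{\xi K}\Big]^\omega,\ \alpha^q\Big(\frac\beta K\Big)^{pq}\Big\}+y_0\exp\Big(-\frac{\xi\alpha^\nu[1-(\beta/K)^{p\nu}]K}{p\nu\log(K/\beta)}\Big).$$

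**Proof.** Write $\alpha_k=\alpha e^{-\kappa k}$ with $\kappa:=p\log(K/\beta)/K$. A steep index satisfies $\xi\alpha_k^\nu<2(1-e^{-q\kappa})\le2q\kappa$. Proposition 3.2 therefore applies with $\hat\alpha=\max\{(2q\kappa/\xi)^{1/\nu},\alpha_K\}$. Finally, $\sum_{k<K}e^{-\nu\kappa k}\ge(1-e^{-\nu\kappa K})/(\nu\kappa)$. ∎

This is the bound in Lemma 3.8(a) of JLMQ, because $\zeta\xi^{-\omega}=\zeta^{1/\nu}(\theta\ell_2)^{-\omega}$.

**Theorem 3.4 (Cosine Step Sizes).** *Let $\alpha_k=\alpha\big[\frac{1+\cos(k\pi/K)}2\big]^p$ with $\alpha,p>0$, and assume (9). With $m:=\max\{1,2pq\}$,*

$$y_K\le4\zeta\,\alpha^{\frac q{2p\nu+1}}\Big(\frac{\pi m}{\xi K}\Big)^{\frac{2pq}{2p\nu+1}}+y_0\exp\Big(-\frac{\xi\alpha^\nu K}{2^{\max\{1,p\nu\}}}\Big).$$

**Proof.** Put $j:=K-k\ge1$, so that $\alpha_k=\alpha\sin^{2p}(\frac{j\pi}{2K})$. Concavity of the sine on $[0,\frac\pi2]$ gives $\sin\frac{(j-1)\pi}{2K}\ge(1-\frac1j)\sin\frac{j\pi}{2K}$. With Bernoulli's inequality, this yields

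$$(\alpha_{k+1}/\alpha_k)^q\ge(1-1/j)^m\ge1-m/j.$$

A steep index thus has $j<2m/(\xi\alpha_k^\nu)$. Since $\sin x\le x$, it satisfies

$$\alpha_k\le\alpha\Big(\frac{\pi m}{\xi K\alpha_k^\nu}\Big)^{2p},\qquad\text{that is,}\qquad\alpha_k\le\hat\alpha:=\Big[\alpha\Big(\frac{\pi m}{\xi K}\Big)^{2p}\Big]^{\frac1{2p\nu+1}}.$$

As $\alpha_K=0$, Proposition 3.2 applies with this $\hat\alpha$.

It remains to bound the sum of the $\alpha_k^\nu$. The numbers $x_k:=\cos^2(\frac{k\pi}{2K})$ satisfy $x_{K-k}=1-x_k$ and $x_K=0$. Hence

$$\sum_{k<K}\alpha_k^\nu=\alpha^\nu\sum_{k=0}^K\frac{x_k^{p\nu}+(1-x_k)^{p\nu}}2\ge\frac{\alpha^\nu K}{2^{\max\{1,p\nu\}}}.$$

The last step uses convexity if $p\nu\ge1$, and $x^{p\nu}\ge x$ on $[0,1]$ otherwise. ∎

Lemma 3.8(b) of JLMQ has the same transient term. Its noise term is a maximum of two expressions. One of them is ours with $m$ replaced by the larger number $(\pi/2)^{2p\nu}\max\{1,2pq\pi^2\}$, so Theorem 3.4 implies their bound. For SGD with $\theta=\frac12$ and $p=1$, the noise term shrinks by a factor of at least $(\pi^4/4)^{2/3}>8$.

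### 3.4 Constant and Polynomial Step Sizes

These schedules need no truncation. We include them for completeness, with the tangent points $u_k$ chosen by JLMQ.

**Theorem 3.5.** *Let $\alpha,\gamma>0$.*

*(a) If $\alpha_k\equiv\alpha$ and (9) holds, then $y_K\le2\zeta\alpha^q+y_0\exp(-\xi\alpha^\nu K)$.*

*(b) Let $\alpha_k=\alpha(k+\gamma)^{-p}$ with $0<p\le1/\nu$. If (9) holds and $\xi\alpha^\nu\gamma^{1-p\nu}\ge2pq$, then*

$$y_K\le4\zeta\alpha^q(K+\gamma)^{-pq}+y_0\exp\Big(-\xi\alpha^\nu\int_\gamma^{K+\gamma}x^{-p\nu}\,\mathrm dx\Big).$$

*(c) Let $\alpha_k=\alpha(k+\gamma)^{-p}$ with $1/\nu<p\le1$, which forces $\theta>\frac12$. Set*

$$\phi(x):=x,\quad w:=\frac{1-p}{2\theta-1}\quad\text{if }p<1;\qquad\phi(x):=\log x,\quad w:=\frac1{2\theta-1}\quad\text{if }p=1.$$

*Assume $c:=\theta\ell_2\alpha\ge2w$. For every sufficiently large $\gamma$, we have $\phi(\gamma)>0$, and $u_k:=\phi(k+\gamma)^{-w}$ satisfies (8) for all $k\ge0$. For any $\gamma$ with these two properties,*

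$$y_K\le4\phi(K+\gamma)^{-w}+y_0\Big(\frac{\phi(K+\gamma)}{\phi(\gamma)}\Big)^{-c}.$$

**Proof.** (a) The rate $r_k$ is constant, so Corollary 2.2 applies with $\lambda=1$.

(b) No index is steep, because $2[1-(\alpha_{k+1}/\alpha_k)^q]\le2pq/(k+\gamma)\le\xi\alpha_k^\nu$. Apply Proposition 3.2 with $\hat\alpha=\alpha_K$, and bound the sum from below by the integral.

(c) As $k+\gamma\to\infty$, the quantities $u_k$, $h_k$ and $\alpha_k^{\tau-1}/u_k^{2\theta}$ tend to zero. For $p<1$, the last limit uses $pq>w$, which is equivalent to $p\nu>1$. Hence (8) holds for large $\gamma$.

In both cases $h_k=c\,(\log\phi)'(k+\gamma)$. Concavity of $\log\phi$ gives

$$\Delta_k:=\log\frac{\phi(k+1+\gamma)}{\phi(k+\gamma)}\le\frac{h_k}c.$$

Thus $1-u_{k+1}/u_k\le w\Delta_k\le h_k/2$, which is (6) with $\lambda=2$. Corollary 2.2 and $P_K\le\exp(-c\sum_{k<K}\Delta_k)$ finish the proof. ∎

These are the estimates in Lemmas C.1 and 3.15 of JLMQ. For $p<1$ in (c), it suffices to check (8) at $k=0$, which gives their three lower bounds on $\gamma$. For $p=1$, our threshold for $\gamma$ also depends on $\ell_1$, $\ell_3$ and $\tau$, whereas their statement lists only $\alpha,\theta,\ell_2$. Dependence on $\ell_3$ is unavoidable, since (7) allows $y_0=0$ and $y_1=\ell_3\alpha_0^\tau$.

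**Rates for SGD and RR.** The parameters of Section 3.1 give $\omega=1/(4\theta-1)$ for SGD and $\omega=1/(3\theta-1)$ for RR. For RR, one may take $\zeta$ proportional to $N^{-1/(2\theta)}$, so that $\zeta\xi^{-\omega}$ is proportional to $N^{-\omega/2}$. As a function of $K$, Theorem 3.3 gives $y_K=\mathcal O([\log(K)/K]^\omega)$ whenever $p\nu\ge1$. Since $\nu\ge1$, the choice $p=1$ works for every $\theta$. This is the landscape adaptivity of exponential step sizes found by JLMQ.
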